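\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}

\title{The Impossible Trinity through One Window:\\
A Short Proof of the Conservation Law\\
of Time-Series Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A backtest cannot train on nearly everything, test on nearly everything, and respect the order of time. \citet{li2026} turned this into a four-part theorem: a ledger $\alpha+\beta\le1+\Lambda$ with its equality case, a proximity bound, a trinity inequality $\alpha+\min\{\beta,\delta/T\}\le1$, and two bounds on leakage bias under $\beta$-mixing. We give a simpler proof of the whole theorem. The three combinatorial parts come from one count, inclusion--exclusion between a training set and a window of length $d$. That count gives
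\[
\alpha+\min\{\beta,\ d/T\}\ \le\ 1+\Lambda^{(d)}\qquad\text{for every }d,
\]
where $\Lambda^{(d)}$ is the future training mass inside the window. The ledger is the case $d=+\infty$, and the trinity inequality is the case $d=\delta$. The leakage bounds come from integrating the definition of $\beta$-mixing over the level sets of the loss, as in the classical blocking argument. The only outside result used is Fubini's theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem}

Suppose that $T$ observations of a time series are split, in one or several ways, into a training set and a test set. Three properties are desirable:
\begin{itemize}
\item \textbf{Sufficiency.} Even the smallest training set holds a fraction $\alpha$ of the sample that is close to one.
\item \textbf{Coverage.} The fraction $\beta$ of the sample that is tested at least once is close to one.
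\item \textbf{Causality.} No training point comes after a test point of its fold. Failing that, the mass $\Lambda$ of such points is small, or their distance $\delta$ from the tests is large.
\end{itemize}
The main theorem of \citet{li2026}, restated as Theorem~\ref{thm:main} below, quantifies the conflict among them. Our question is how little is needed to prove it.

The original proof is already short. It makes one count for the ledger and another for proximity, and joins them by cases to get the trinity inequality. It then treats one-sided leakage by the coupling lemma of \citet{berbee1979}, and two-sided leakage by a separate computation in total variation. Theorem~5 of the same paper shows that the coupling can be avoided. Making that replacement gives the simplest earlier proof we know, so Table~\ref{tab:compare} includes it in the comparison.

\begin{table}[ht]
\centering
\caption{What each proof of Theorem~\ref{thm:main} uses.}
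\label{tab:compare}
\small
\begin{tabular}{lccc}
\toprule
 & Li, Appendix A & Li, with Theorem 5 & This paper\\
\midrule
Counting arguments & two & two & one\\
Causal/non-causal case split & yes & yes & no\\
Berbee's lemma & yes & no & no\\
Other total-variation lemmas & two & two & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{One count for parts (a)--(c)} (Appendix~\ref{app:count}). We open a window at the first test point of a fold and compare it with the training set. The infinite window gives the ledger and its equality case. The window whose length is the margin gives both proximity and the trinity inequality. The lengths in between give a stronger statement with no further work (Corollary~\ref{cor:local}).
\item \textbf{One integration for part (d)} (Appendix~\ref{app:integral}). We write each bias as an integral whose integrand is bounded by the mixing assumption itself. The technique is classical (Section~\ref{sec:related}), and we claim only that its direct use leaves no auxiliary lemma to state or prove.
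\end{enumerate}
Section~\ref{sec:framework} fixes notation. Section~\ref{sec:main} states the theorem, explains the argument, and shows that the leakage constants cannot be lowered. The complete proof is Appendix~\ref{app:proofs}, which depends only on the definitions.

\section{Formal framework}\label{sec:framework}

The setting and terminology are those of \citet{li2026}. Intervals of indices consist of integers, $[T]=\{1,\dots,T\}$, and $\min\varnothing=+\infty$.

\subsection{Schemes and their coordinates}

\begin{definition}[Scheme, sufficiency, coverage]\label{def:scheme}
A \emph{validation scheme} consists of $m\ge1$ folds $(R_i,E_i)$, where the training set $R_i$ and the non-empty test set $E_i$ are disjoint subsets of $[T]$. Put
\[
U=\bigcup_iE_i,\qquad p_i=\min E_i,\qquad
\alpha=\min_i\frac{|R_i|}{T},\qquad \beta=\frac{|U|}{T}.
\]
We call fold $i$ \emph{leading} if $p_i=\min U$. Every scheme has a leading fold.
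\end{definition}

\begin{definition}[Mass and margins]\label{def:margins}
The \emph{anti-causal masses} are $\Lambda_i=|R_i\cap(p_i,T]|/T$ and $\Lambda=\max_i\Lambda_i$. The \emph{future} and \emph{past margins} at $t\in E_i$ are
\[
\delta_i(t)=\min\{r-t:\ r\in R_i,\ r>t\},\qquad
\delta_i^-(t)=\min\{t-r:\ r\in R_i,\ r<t\}.
\]
Put $\delta_i=\min_{t\in E_i}\delta_i(t)$ and $\delta=\min_i\delta_i$. The scheme is \emph{strictly causal} if $\Lambda=0$, or equivalently $\delta=+\infty$.
\end{definition}

An \emph{expanding walk-forward} scheme cuts a non-empty suffix of $[T]$ into consecutive test blocks $E_i$ and takes $R_i=[1,p_i-1]$.

\subsection{The process and the losses}

The data are $W_1,\dots,W_T$, taken from a process $(W_s)_{s\in\mathbb Z}$ with values in an arbitrary measurable space. The process need not be stationary.

\begin{assumption}[$\beta$-mixing]\label{ass:mixing}
There are numbers $\bmix(d)\downarrow0$ such that, for all integers $a$ and $d\ge1$ and all measurable sets $G$,
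\[
\Bigl|\,\law(W_{\le a},W_{\ge a+d})(G)-\bigl(\law(W_{\le a})\otimes\law(W_{\ge a+d})\bigr)(G)\,\Bigr|\ \le\ \bmix(d).
\]
By convention $\bmix(+\infty)=0$.
\end{assumption}

Given a fold $i$ and $t\in E_i$, name the three blocks of data
\[
A=(W_r)_{r\in R_i,\,r<t},\qquad B=W_t,\qquad C=(W_r)_{r\in R_i,\,r>t}.
\]
The test loss of the trained model is $\ell_t=\psi(A,B,C)$, with $\psi$ measurable and $|\psi|\le M$. If the algorithm uses an independent random seed, we let $\psi$ be the average over the seed, which changes none of the expectations below.

There are two \emph{leak-free references}. In $\tilde\ell_t$, the block $C$ is replaced by a copy independent of $W_{\le t}$. In $\ell_t^\circ$, the three blocks are replaced by mutually independent copies. The averages of $\ell_t,\tilde\ell_t,\ell^\circ_t$ over $t\in E_i$ are written $\hat L_i,\tilde L_i,L_i^\circ$.

\section{The main theorem and what the proof adds}\label{sec:main}

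\begin{theorem}[The impossible trinity; \citealp{li2026}]\label{thm:main}
The following hold for every validation scheme.
\begin{enumerate}
\item[(a)] (\emph{Ledger.}) $\alpha+\beta\le1+\Lambda$. This is an equality exactly when some fold $i$ satisfies
\begin{equation}\label{eq:tight}
U=[p_i,T],\qquad |R_i|=\alpha T,\qquad R_i\supseteq[1,p_i-1],\qquad \Lambda_i=\Lambda.
\end{equation}
\item[(b)] (\emph{Proximity.}) If $\Lambda_i>0$, then $\delta_i\le T-|R_i|$. If $\Lambda>0$, as it must be when $\alpha+\beta>1$, then $\delta\le(1-\alpha)T$.
\item[(c)] (\emph{Trinity.}) $\alpha+\min\{\beta,\delta/T\}\le1$. For each possible coverage $\beta\in\{1/T,\dots,1\}$, the expanding walk-forward schemes of that coverage attain equality, with $\alpha=1-\beta$ and $\delta=+\infty$.
\item[(d)] (\emph{Exchange rate.}) Let Assumption~\ref{ass:mixing} hold. For each fold $i$ and $t\in E_i$, writing $\delta^+=\delta_i(t)$ and $\delta^-=\delta_i^-(t)$,
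\[
\bigl|\E\ell_t-\E\tilde\ell_t\bigr|\le2M\bmix(\delta^+),\qquad
\bigl|\E\ell_t-\E\ell_t^\circ\bigr|\le2M\bigl[\bmix(\delta^-)+\bmix(\delta^+)\bigr].
\]
The averages of the right-hand sides over $t\in E_i$ bound $|\E\hat L_i-\E\tilde L_i|$ and $|\E\hat L_i-\E L_i^\circ|$, respectively.
\end{enumerate}
\end{theorem}

The idea behind (a)--(c) is that \emph{a training set and a window can have more than $T$ points between them only by overlapping}. We use the windows
\begin{equation}\label{eq:J}
J_i(d)=[p_i,\,p_i+d)\cap[T],\qquad d\in\{1,2,\dots\}\cup\{+\infty\}.
\end{equation}
Each starts at a test point, so its overlap with $R_i$ consists of future training data. At $d=+\infty$ the overlap is the whole anti-causal mass of the fold, and at $d=\delta_i$ it is empty.

The idea behind (d) is that the mixing assumption compares probabilities of events, and an expected loss is an integral of the probabilities of the events $\{\text{loss}>u\}$. The factor $2M$ is the length of the range of $u$.

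\subsection{A combinatorial consequence}

\begin{corollary}[Local ledger]\label{cor:local}
Let $\Lambda^{(d)}=\max_i|R_i\cap J_i(d)|/T$. For every scheme and every $d\in\{1,2,\dots\}\cup\{+\infty\}$,
\[
\alpha+\min\{\beta,\ d/T\}\ \le\ 1+\Lambda^{(d)}.
\]
\end{corollary}

This is the count \eqref{eq:window} of the appendix for a leading fold, where $|R_i|\ge\alpha T$ and $T+1-p_i\ge\beta T$. Since $\Lambda^{(+\infty)}=\Lambda$ and $\Lambda^{(\delta)}=0$, the corollary contains the inequalities of both (a) and (c). It also says more than they do. Part (b) locates one future training point, whereas the corollary shows that for every $d\le\beta T$ some fold trains on at least $d-(1-\alpha)T$ points lying fewer than $d$ steps after its first test.

\begin{remark}[$k$-fold is tight at all lengths from one block up]
Let $k$ divide $T$. Contiguous $k$-fold cross-validation has $\alpha=1-1/k$ and $\beta=1$. For $d\ge T/k$ its first fold has the largest overlap, and $\Lambda^{(d)}=\min\{1,d/T\}-1/k$. So Corollary~\ref{cor:local} is an equality for all these $d$.
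\end{remark}

\subsection{The leakage constants: a three-point illustration}

A single example attains both bounds of (d). Let $A,C,S$ be independent uniform signs, and let $Z=A$ if $S=1$ and $Z=C$ if $S=-1$. Take $W_1=A$, $W_2=(S,Z)$, $W_3=C$, with every other $W_s$ constant.

Compare the law of $(W_1,W_2,W_3)$ with the law obtained by resampling $W_3$ independently. Given $S=1$ they agree, and given $S=-1$ their total variation distance is $1/2$. The overall distance is therefore $1/4$. Resampling $W_1$ is symmetric, and $W_1$ is independent of $W_3$. Hence Assumption~\ref{ass:mixing} holds with $\bmix(1)=1/4$ and $\bmix(d)=0$ for $d\ge2$.

Train on $\{1,3\}$ and test at $2$, so that $\delta^-=\delta^+=1$. Predict $Z$ by the training value that $S$ selects, with loss $-M$ if right and $M$ if wrong. The error probabilities for $\ell_2,\tilde\ell_2,\ell_2^\circ$ are $0$, $1/4$ and $1/2$. The two biases thus have sizes $2M\bmix(1)$ and $2M[\bmix(1)+\bmix(1)]$.

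\section{Related work}\label{sec:related}

\paragraph{The trinity and validation schemes.} Theorem~\ref{thm:main}, its coordinates and its extremal examples are due to \citet{li2026}. So are the two observations from which our count grew: that the ledger is decided at the earliest test point, and that a margin is a stretch free of training data. What we add is that both are cases of one identity, which yields (c) without passing through (a) and (b), and yields Corollary~\ref{cor:local} as well. The schemes themselves are older: see \citet{tashman2000} for walk-forward evaluation, \citet{burman1994} and \citet{racine2000} for gaps around the test data, and \citet{lopezdeprado2018} for purging and embargoes. \citet{young2026} studies a different question, the minimax accuracy of blocked and random folds in a block model of dependence.

\paragraph{Decoupling of mixing processes.} Replacing separated blocks by independent ones, at a cost of one mixing coefficient per gap, goes back to \citet{volkonskii1959}. Versions appear in \citet{yoshihara1976}, \citet{eberlein1984} and \citet[Lemma~4.1]{yu1994}. Part (d) is the two- and three-block case of this principle, so quoting it would amount to assuming the result, and we prove that case directly. The two total-variation lemmas counted in Table~\ref{tab:compare} are the bound for expectations of bounded functions and the invariance under adding a common independent factor. Their textbook proofs use level sets and sections, respectively, and Appendix~\ref{app:integral} applies those two devices to the loss in one step. The coupling of \citet{berbee1979} gives pathwise information, which part (d) does not assert.

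\section{Conclusion}\label{sec:conclusion}

The impossible trinity rests on one count and one integration. The ledger, the proximity bound and the trinity inequality all express that a training set and a window must fit into the same $T$ indices, and they differ in where the window ends. The leakage bounds are the mixing assumption integrated over the range of the loss.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Theorem \ref{thm:main}(a)--(c)}\label{app:count}

The window $J_i(d)=[p_i,p_i+d)\cap[T]$ has $\min\{d,T+1-p_i\}$ points. By inclusion--exclusion in $[T]$,
\begin{equation}\label{eq:window}
|R_i|+\min\{d,\ T+1-p_i\}\ \le\ T+|R_i\cap J_i(d)|,
\end{equation}
with equality exactly when $R_i\cup J_i(d)=[T]$. A leading fold has $U\subseteq[p_i,T]$, and so $\beta T\le T+1-p_i$.

\emph{Take $d=+\infty$.} For any leading fold,
\[
\alpha T+\beta T\ \le\ |R_i|+(T+1-p_i)\ \le\ T+\Lambda_iT\ \le\ T+\Lambda T.
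\]
The first step is tight exactly when $U=[p_i,T]$ and $|R_i|=\alpha T$, the second when $R_i\supseteq[1,p_i-1]$, and the third when $\Lambda_i=\Lambda$. These are the conditions \eqref{eq:tight}, and a fold satisfying them is leading. This proves (a).

\emph{Take $d=\delta_i$, finite or not.} The window misses $R_i$, because $p_i\notin R_i$ and $\delta_i\le\delta_i(p_i)$. So every fold satisfies
\[
\min\{\delta_i,\ T+1-p_i\}\ \le\ T-|R_i|\ \le\ (1-\alpha)T.
\]
If $\Lambda_i>0$, then $\delta_i\le T-p_i$, so the left side is $\delta_i\ge\delta$, which proves (b). For a leading fold the left side is at least $\min\{\delta,\beta T\}$, which proves the inequality in (c). Finally, an expanding walk-forward scheme on the last $\beta T$ indices has $\delta=+\infty$ and smallest training set $[1,(1-\beta)T]$, so it attains equality. \qed

\subsection{Theorem \ref{thm:main}(d)}\label{app:integral}

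Take copies $A'$ of $A$ and $C'$ of $C$ such that $W,A',C'$ are independent. Then $\tilde\ell_t$ has the law of $\psi(A,B,C')$, and $\ell_t^\circ$ has the law of $\psi(A',B,C')$. Since $x=-M+\int_{-M}^M\mathbf 1\{x>u\}\,du$ for $|x|\le M$, Fubini's theorem gives
\begin{align*}
\E\ell_t-\E\tilde\ell_t
&=\int_{-M}^{M}\Bigl[\Prob\bigl(\psi(A,B,C)>u\bigr)-\Prob\bigl(\psi(A,B,C')>u\bigr)\Bigr]\,du,\\
\E\tilde\ell_t-\E\ell_t^\circ
&=\int\!\!\int_{-M}^{M}\Bigl[\Prob\bigl(\psi(A,B,c)>u\bigr)-\Prob\bigl(\psi(A',B,c)>u\bigr)\Bigr]\,du\ \law(C)(dc).
\end{align*}
Each bracket compares the probabilities of one event under the two laws of Assumption~\ref{ass:mixing}: the first with $(a,d)=(t,\delta^+)$, and the second with $(a,d)=(t-\delta^-,\delta^-)$. (If a margin is infinite, its block is empty and its bracket is zero.) The two lines are therefore at most $2M\bmix(\delta^+)$ and $2M\bmix(\delta^-)$ in absolute value. The first line is the one-sided bound, their sum gives the two-sided bound, and averaging over $t\in E_i$ gives the bounds for the fold. \qed

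\begin{thebibliography}{99}

\bibitem[Berbee(1979)]{berbee1979}
H.~C.~P. Berbee.
\newblock \emph{Random Walks with Stationary Increments and Renewal Theory}.
\newblock Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem[Burman et~al.(1994)]{burman1994}
P.~Burman, E.~Chow, and D.~Nolan.
\newblock A cross-validatory method for dependent data.
\newblock \emph{Biometrika}, 81:351--358, 1994.

\bibitem[Eberlein(1984)]{eberlein1984}
E.~Eberlein.
\newblock Weak convergence of partial sums of absolutely regular sequences.
\newblock \emph{Statistics \& Probability Letters}, 2:291--293, 1984.

\bibitem[Li(2026)]{li2026}
J.~Li.
\newblock The impossible trinity of time-series validation: A conservation law among training sufficiency, test coverage, and temporal causality.
\newblock arXiv:2609.29530, 2026.

\bibitem[L\'opez~de Prado(2018)]{lopezdeprado2018}
M.~L\'opez~de Prado.
\newblock \emph{Advances in Financial Machine Learning}.
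\newblock Wiley, 2018.

\bibitem[Racine(2000)]{racine2000}
J.~Racine.
\newblock Consistent cross-validatory model-selection for dependent data: hv-block cross-validation.
\newblock \emph{Journal of Econometrics}, 99:39--61, 2000.

\bibitem[Tashman(2000)]{tashman2000}
L.~J. Tashman.
\newblock Out-of-sample tests of forecasting accuracy: An analysis and review.
\newblock \emph{International Journal of Forecasting}, 16:437--450, 2000.

\bibitem[Volkonskii and Rozanov(1959)]{volkonskii1959}
V.~A. Volkonskii and Yu.~A. Rozanov.
\newblock Some limit theorems for random functions.~I.
\newblock \emph{Theory of Probability and Its Applications}, 4:178--197, 1959.

\bibitem[Yoshihara(1976)]{yoshihara1976}
K.~Yoshihara.
\newblock Limiting behavior of $U$-statistics for stationary, absolutely regular processes.
\newblock \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 35:237--252, 1976.

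\bibitem[Young(2026)]{young2026}
R.~Young.
\newblock Memorization justifies spatial cross-validation: A minimax theory of fold geometry under dependence.
\newblock arXiv:2612.07170, 2026.

\bibitem[Yu(1994)]{yu1994}
B.~Yu.
\newblock Rates of convergence for empirical processes of stationary mixing sequences.
\newblock \emph{Annals of Probability}, 22:94--116, 1994.

\end{thebibliography}

\end{document}
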